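\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Weight Decay induces low rank for arbitrary labels:\\ sharp rates and faster generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight Decay (WD) makes trained neural networks (NN) approximately low-rank even when the target has no low-dimensional structure. We prove this for ReLU networks of any width and depth, with arbitrary labels, when the input is a bounded signal plus white Gaussian noise. The data distribution determines an orthonormal basis in which the first layer of every minimizer of the regularized population loss has norm $O(1/(\mu\sqrt k))$ outside the first $k$ directions. Here $\mu$ is the decay strength. The bound involves neither the width nor the input dimension $n$, and it is optimal in both $k$ and $\mu$. It extends to approximate local minimizers of the training loss on $N\gg n$ samples. For these networks we obtain a generalization error of order $n/N+\ln n/\sqrt N$, although no bound that is uniform over norm-bounded or rank-one networks can improve on $\sqrt{n/N}$. For regression functions with a square-integrable gradient, we also show that noisy one-pass SGD makes every layer approximately low-rank in polynomial time, for every batch size and with no convergence assumption.
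\end{abstract}

\section{Introduction}

A neural network $\phi_\theta:\R^n\to\R$ is judged by its population loss and trained on its empirical loss,
\[
F(\theta)=\E\,\ell(\phi_\theta(x),y),\qquad \hat F(\theta)=\frac1N\sum_{i=1}^N\ell(\phi_\theta(x_i),y_i),
\]
where the $(x_i,y_i)$ are independent copies of $(x,y)$. The difference $F-\hat F$ at the trained parameter is the generalization error. Worst-case bounds on it ignore the structure that training creates. One visible piece of this structure is that weight matrices trained with WD have few large singular values.

Chen, Yi and Yang \cite{chen} proposed to explain generalization in two steps: WD causes low rank, and low rank reduces the generalization error. For two-layer ReLU networks of width $m$, they prove that the first layer is close to rank two if \emph{every} mini-batch gradient is small. When all these gradients vanish, they deduce a generalization error $\tilde O(\sqrt{(m+n)/N})$. The hypothesis is very restrictive. In the vanishing case, with a constant decay coefficient, their proof shows that each row of the first layer is a multiple of every training input. The layer is therefore zero once two inputs are linearly independent. Other explanations of low rank rely on very large depth, on small batches, on clustered data, or on a teacher that already has low rank (Table \ref{tab}).

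Does WD bound the rank, independently of width and dimension, when nothing is assumed about the target? If so, does this give a generalization bound that a bound on the norm could not? We answer both questions affirmatively for inputs that consist of a bounded signal and white Gaussian noise.

\begin{table}[htbp]
\centering\scriptsize
\caption{Settings in which a low-rank bias has been proved. Here $B$ is the batch size, $\eta$ the step size, $\mu$ the decay strength and $\eps$ the accuracy. Norm factors are omitted.}
\label{tab}
\begin{tabular}{p{2.5cm}p{2cm}p{2.9cm}p{3.3cm}p{3.4cm}}
\toprule
Paper & NN & Data & Solution & Result\\
\midrule
Timor et al.\ \cite{timor} & very deep & fitted by a shallower NN & minimum norm & small average stable rank\\
Galanti et al.\ \cite{galanti} & deep & any & SGD, convergent norms & rank $O(B\ln(1/\eps)/(\eta\mu))$\\
Chen et al.\ \cite{chen} & two layers & any & all batch gradients small & close to rank two\\
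Zangrando et al.\ \cite{zangrando} & deep & tight clusters & critical point & rank near number of clusters\\
Mousavi-Hosseini et al.\ \cite{mousavi} & two layers & Gaussian, $k$-index teacher & one-pass SGD, large $\mu$ & teacher subspace\\
Tsikouras et al.\ \cite{tsikouras} & deep, smooth & Gaussian, $k$-index teacher & second-order critical point & teacher subspace\\
\textbf{This paper} & deep, ReLU & signal plus Gaussian noise, any labels & minimizer on a ball, finite sample & rank $O(1/(\mu\eps)^2)$, optimal\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{A sharp low-rank bias for arbitrary labels.} The first layer of every population minimizer is within $O(1/(\mu\sqrt k))$ of a matrix whose rows lie in a fixed $k$-dimensional subspace (Theorem \ref{thm:pop}). The subspace is the same for all architectures, losses and decay strengths. The rate is optimal (Theorem \ref{thm:sharp}). A sample size linear in $n$ suffices, for any width, and it is enough to minimize approximately on a ball of dimension-free radius (Theorem \ref{thm:emp}).
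\item \textbf{Generalization beyond norm and rank bounds.} For fixed decay strength and norm bound, the same networks have generalization error $O(n/N+\ln n/\sqrt N)$ (Theorem \ref{thm:gen}). For $n\le N\le n^2/\ln^2n$, this is the square of the best rate that holds uniformly over norm-bounded networks of rank one.
\item \textbf{SGD reaches low rank in polynomial time.} Suppose the regression function has a square-integrable gradient. Then one-pass mini-batch SGD with small added noise brings all layers within $O(1/\sqrt k)$ of rank $k$ (Theorem \ref{thm:sgd}). The bound does not depend on the batch size, in agreement with the experiments of \cite{chen}.
\end{itemize}

\subsection{Discussion of related works}

The closest results are those of Mousavi-Hosseini et al.\ \cite{mousavi} and Tsikouras et al.\ \cite{tsikouras}. Both assume that the label depends on only $k$ linear forms of a Gaussian input, and show that the first layer approaches their span. The first needs strong WD and gives a generalization bound of order $\sqrt{kn/N}$. The second allows any positive decay and any smooth architecture, and gives no generalization bound. We owe to \cite{tsikouras} the idea that a trainable bias can replace an irrelevant Gaussian input, together with the use of Stein's identity to relate the weight gradient to the bias Hessian. In our setting no direction need be irrelevant. The subspace has to be constructed, and its dimension is set by the decay strength.

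Subspaces that preserve the correlation of an arbitrary label with halfspaces, or with functions of a few linear forms, are known in property testing and agnostic learning \cite{de,diakonikolas,tikhonov}. Lemma \ref{lem:reg} is a statement of this kind for functions of any number of linear forms. Its error is proportional to the norm of the weights outside the subspace, which allows a comparison with the penalty. Its proof uses an energy increment, as in the weak regularity lemma of Frieze and Kannan \cite{frieze}.

The rank bound of \cite{galanti} diverges as the step size tends to zero. The bound of \cite{zangrando} involves the total variance within clusters, which grows with $n$ for our inputs. The results of \cite{timor,jacot} concern large depth. Those of \cite{timor,kuzborskij} control averages of stable ranks, and a small stable rank does not imply a good low-rank approximation in Frobenius norm. Xu et al.\ \cite{xu} study low-rank updates in a subspace that depends on the initialization.

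\section{Low-rank bias of Weight Decay}

\subsection{Setup}

We study ReLU networks of depth $L\ge2$ and arbitrary widths,
\[
\phi_\theta(x)=G(Vx+b),\qquad G(z)=W_L\,\sigma\big(\cdots\sigma(W_2\,\sigma(z)+b_2)\cdots\big)+b_L,
\]
with $V\in\R^{m\times n}$. We also write $W_1=V$, $b_1=b$, and $U=W_2$ when $L=2$. The regularized losses are
\[
\Lc=F+\Omega,\qquad \hat\Lc=\hat F+\Omega,\qquad \Omega(\theta)=\frac12\sum_{l=1}^L\big(\mu_l\|W_l\|_F^2+\mu_l'|b_l|^2\big),
\]
with all coefficients in $[0,1]$. Put $\mu_V=\mu_1$ and $\mu_b=\mu_1'$. Let $d_k(W)$ be the Frobenius distance from $W$ to the matrices of rank at most $k$. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

\begin{assumption}\label{as:data}
The input is $x=s+\nu g$, where $s$ is any random vector with $|s|\le1$, the vector $g\sim\mathcal N(0,I_n)$ is independent of $s$, and $0\le\nu\le1$. The label $y$ is any random variable with $\E y^2\le1$; it may depend on $(s,g)$ in any way. The decay strength
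\[
\mu:=\mu_V-\nu^2\mu_b
\]
is positive.
\end{assumption}

This covers standard Gaussian inputs, all distributions on the unit ball, and mixtures or manifolds observed in white noise. The condition on $\mu$ holds whenever the first bias is decayed less than the first weight matrix.

\begin{assumption}\label{as:loss}
The loss is $\ell(u,y)=a(u)-y\,h(u)+a_0(y)\ge0$, where $h$ is $1$-Lipschitz and $\E\,\ell(0,y)<\infty$. Either $\ell$ is $1$-Lipschitz in $u$, or $\ell=\frac12(u-y)^2$ and $s=0$.
\end{assumption}

For $y=\pm1$, every nonnegative $1$-Lipschitz loss has this form, including the logistic and hinge losses. So does the clipped square loss $\frac14(\operatorname{clip}(u)-y)^2$ for $|y|\le1$, where $\operatorname{clip}$ is the projection onto $[-1,1]$.

Our main tool says that, when tested against networks, every label behaves as if it depended on few directions.

\begin{lemma}[Regularity lemma]\label{lem:reg}
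Under Assumption \ref{as:data}, there are subspaces $S_0\subset S_1\subset\cdots$, eventually equal to $\R^n$ and depending only on the law of $(s,g,y)$, with $\dim S_j\le2^{j+1}$ and the following property. Let $P$ be the orthogonal projector onto $S_j$ and $Q=I-P$. For $t\in[0,1]$ put
\[
g_t=Pg+\sqrt{1-t}\,Qg+\sqrt t\,Qg',
\]
where $g'\sim\mathcal N(0,I_n)$ is independent of everything else. Then, for all $m$, $V\in\R^{m\times n}$, $b\in\R^m$ and Lipschitz $H:\R^m\to\R$,
\begin{align}
\E|VQs|&\le 2^{-j/2}\|VQ\|_F,\label{eq:sig}\\
\Big|\E\Big[y\,\Big(H\big(V(s+\nu g)+b\big)-H\big(V(s+\nu g_t)+b\big)\Big)\Big]\Big|&\le 2^{-j/2}\Lip(H)\,\|VQ\|_F.\label{eq:reg}
\end{align}
\end{lemma}

Fix an orthonormal basis $e_1,\dots,e_n$ such that each $S_j$ is spanned by an initial segment. Let $Q_k$ be the orthogonal projector onto the span of $\{e_i:i>k\}$. Note that $d_k(V)\le\|VQ_k\|_F$.

A network can exchange the noise it receives through $VQ$ for a random but frozen bias. By Lemma \ref{lem:reg} this changes the loss little, and it lowers the penalty.

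\begin{lemma}\label{lem:move}
Let Assumptions \ref{as:data} and \ref{as:loss} hold. With $P,Q,t,g'$ as above, obtain $\theta'$ from $\theta$ by replacing $(V,b)$ with
\[
V'=V(P+\sqrt{1-t}\,Q),\qquad b'=b+\nu\sqrt t\,VQg'.
\]
Then
\[
\E_{g'}\Lc(\theta')\le\Lc(\theta)-\frac{\mu t}2\|VQ\|_F^2+2\cdot2^{-j/2}\Lip(G)\,\|VQ\|_F .
\]
\end{lemma}

\subsection{Minimizers of the regularized loss}

\subsubsection{Low-rank bias of population minimizers}

\begin{theorem}\label{thm:pop}
Let Assumptions \ref{as:data} and \ref{as:loss} hold, and suppose that $(V,b)$ minimizes $\Lc$ with the other parameters fixed. Then, for every $k\ge2$,
\[
d_k(V)\le\|VQ_k\|_F\le\frac{8\Lip(G)}{\mu\sqrt k}.
\]
\end{theorem}

The proof uses only that $G$ is Lipschitz, so the layers after the first may have any architecture.

For two layers the theorem has a form free of norms. If $\mu_2=\mu_V$ and $\mu_b=0$, rescaling $(U,V,b)$ to $(U/r,rV,rb)$ shows that a global minimizer has $|U|=\|V\|_F$. Since $\Lip(G)\le|U|$, every global minimizer with $V\neq0$ satisfies
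\[
\frac{d_k(V)}{\|V\|_F}\le\frac{8}{\mu\sqrt k}.
\]
Taking $k=\lceil128/\mu^2\rceil$ bounds the stable rank $\|V\|_F^2/\|V\|_2^2$, the quantity measured in \cite{chen}, by $258/\mu^2$.

A dimension-free rank bound, with a much slower rate, needs only concentration of measure. The next hypothesis is the isoperimetry condition of \cite{bubeck}. Up to centering and scaling, it holds for strongly log-concave laws and for Lipschitz images of Gaussians.

\begin{proposition}\label{prop:conc}
In place of Assumptions \ref{as:data} and \ref{as:loss}, suppose that $\E x=0$ and that $\E e^{f(x)-\E f(x)}\le e^{\Lip(f)^2/2}$ for all Lipschitz $f$. Let the labels be arbitrary, let $\ell$ be integrable and $1$-Lipschitz in $u$, and let $\mu_V>\mu_b$. If $(V,b)$ minimizes $\Lc$ with the other parameters fixed, then for all $k\ge1$
\[
d_k(V)^2\le\frac{C\Lip(G)\|V\|_F}{(\mu_V-\mu_b)\sqrt{\ln(k+1)}}.
\]
\end{proposition}

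\subsubsection{Low-rank bias of approximate local minimizers on a finite sample}

\begin{definition}
Let $\rho\in(0,\infty]$ and $\eps\ge0$. We call $\theta$ a \emph{$(\rho,\eps)$-minimizer} if $\hat\Lc$ cannot be lowered by more than $\eps$ by changing only $V$ and $b$, each by at most $\rho$ in Frobenius norm.
\end{definition}

Let $M_l=(1+\|W_l\|_F^2+|b_l|^2)^{1/2}$. Denote by $\Theta_\Lambda$ the set of networks of depth $L$, of all widths, with
\[
M_1\le\Lambda\qquad\text{and}\qquad M_2\cdots M_L\le\Lambda .
\]
WD supplies such a bound. If all decay coefficients are positive and $\hat\Lc(\theta)\le1$, then $\theta\in\Theta_\Lambda$ for a $\Lambda$ that depends only on $L$ and those coefficients. Define
\begin{equation}\label{eq:Delta}
\lambda=\mu\min\Big\{1,\frac{\mu\rho^3}{2\Lambda^3}\Big\},\qquad
\Delta=\frac{L\Lambda^2}{\lambda}\Big(\frac nN+\frac{\ln(en)}{\sqrt N}\Big)+\sqrt{\frac{\ln(1/\delta)}N}+\eps .
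\end{equation}
For global minimizers, $\lambda=\mu$ and $\eps=0$.

\begin{theorem}\label{thm:emp}
Let Assumptions \ref{as:data} and \ref{as:loss} hold with $0\le\ell\le1$. Fix $L$, $\Lambda\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $(\rho,\eps)$-minimizer $\theta\in\Theta_\Lambda$ satisfies, for all $k\ge2$,
\[
d_k(V)^2\le\|VQ_k\|_F^2\le C\Big(\frac{\Lambda^2}{\lambda^2k}+\frac\Delta\lambda\Big).
\]
\end{theorem}

The first layer is the difficult one, because its input can have norm of order $\sqrt n$. The later layers receive inputs of bounded norm, and an elementary argument in the spirit of \cite{galanti,zangrando} handles them.

\begin{proposition}\label{prop:hidden}
Let $\ell$ be $1$-Lipschitz in $u$, and let $\theta\in\Theta_\Lambda$ be a local minimizer of $\hat\Lc$. Let $\Sigma$ be the empirical second-moment matrix of $(x,1)$. For all $l\ge2$ with $\mu_l>0$ and all $k\ge1$,
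\[
d_k(W_l)\le\frac{\Lambda^2\|\Sigma\|_2^{1/2}}{\mu_l\sqrt k}.
\]
\end{proposition}

Under Assumption \ref{as:data} with $N\ge n$, the standard bound on the norm of a Gaussian matrix gives $\|\Sigma\|_2\le C$ with probability at least $1-e^{-N}$.

\subsection{Training dynamics of noisy SGD}

Let $p$ be the number of parameters. Let $\hat\Lc_i$ be the regularized loss on a fresh batch of size $B\ge1$, and consider
\begin{equation}\label{eq:sgd}
\theta_0=\theta_{\rm init}+\beta^{-1/2}\xi_0,\qquad
\theta_{i+1}=\theta_i-\eta\nabla\hat\Lc_i(\theta_i)+\sqrt{2\eta/\beta}\;\xi_{i+1}.
\end{equation}
The $\xi_i$ are independent standard Gaussian vectors, and gradients are computed by backpropagation with $\sigma'(0)=0$.

\begin{assumption}\label{as:sgd}
The loss is the square loss with $|y|\le1$ or the logistic loss with $y=\pm1$. All decay coefficients are positive. The regression function $\bar y(s,g)=\E[y\mid s,g]$ is weakly differentiable in $g$, with $\E|\nabla_g\bar y|^2\le\Gamma$.
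\end{assumption}

The last condition holds for every Lipschitz regression function. It holds with $\Gamma=0$ if the label is generated from the signal, as in the classification of Gaussian mixtures.

\begin{theorem}\label{thm:sgd}
Under Assumptions \ref{as:data} and \ref{as:sgd}, there is a constant $C$, depending only on $L$, $\Gamma$, $\mu$ and the decay coefficients, with the following property. Let $1\le k\le n$, and let $Q$ project onto the orthogonal complement of $k$ leading eigenvectors of
\[
M=\E[ss^\top]+\E[\nabla_g\bar y\,\nabla_g\bar y^\top].
\]
Let the widths, the batch size and $\theta_{\rm init}$ be arbitrary. Suppose that
\[
\beta\ge pk,\qquad T\ge\beta k(1+|\theta_{\rm init}|)^{4L},\qquad \eta\le T^{-C}/C,
\]
and that $T/\eta$ is an integer. Then the iterate of \eqref{eq:sgd} at a uniformly random index $0\le i<T/\eta$ satisfies
\[
\E\min\Big\{1,\ \|VQ\|_F^2+\sum_{l=2}^Ld_k(W_l)^2\Big\}\le\frac Ck .
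\]
\end{theorem}

The iterates need not converge, mix, or approach a global minimum.

\section{Generalization Error Analysis}

\subsection{Preliminaries}

We use the following bound on the Rademacher complexity.

\begin{theorem}[Theorem 1 in \cite{golowich}]\label{thm:grs}
Let $\mathcal F$ be the class of real-valued bias-free ReLU networks of depth $L$ whose $l$-th weight matrix has Frobenius norm at most $R_l$. For any points $z_1,\dots,z_N$ and independent uniform signs $\epsilon_i$,
\[
\E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\epsilon_if(z_i)\le\frac{(\sqrt{2L\ln2}+1)\prod_lR_l}{N}\Big(\sum_{i=1}^N|z_i|^2\Big)^{1/2}.
\]
\end{theorem}

A linear change of the input gives a bound that sees the directions in which $V$ is small.

\begin{lemma}\label{lem:dev}
Under the hypotheses of Theorem \ref{thm:emp}, fix a symmetric matrix $A\succeq I$ and put $w(\theta)=(1+\|VA\|_F^2+|b|^2)^{1/2}$. With probability at least $1-\delta$, every network with $M_2\cdots M_L\le\Lambda$ satisfies
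\[
|F(\theta)-\hat F(\theta)|\le D(\theta):=C\Lambda\,w(\theta)\sqrt{\frac{L(1+\tr A^{-2})}{N}}+\sqrt{\frac{\ln(1/\delta)}N}.
\]
\end{lemma}

The choice $A=I$ gives the usual rate $\sqrt{n/N}$. A constraint on the rank does not improve it.

\begin{proposition}\label{prop:unif}
For $N\ge n$, there are data and a loss satisfying the hypotheses of Theorem \ref{thm:emp} such that, over two-layer networks,
\[
\E\sup\big\{F(\theta)-\hat F(\theta):\ \theta\in\Theta_2,\ \operatorname{rank}V=1\big\}\ge c\sqrt{n/N}.
\]
\end{proposition}

\subsection{Generalization error of a NN trained with Weight Decay}

\begin{theorem}\label{thm:gen}
Under the hypotheses of Theorem \ref{thm:emp}, and on the same event, every $(\rho,\eps)$-minimizer $\theta\in\Theta_\Lambda$ satisfies
\[
|F(\theta)-\hat F(\theta)|\le C\left[\frac{L\Lambda^2}{\lambda}\Big(\frac nN+\frac{\ln(en)}{\sqrt N}\Big)+\sqrt{\frac{\ln(1/\delta)}N}+\eps\right].
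\]
\end{theorem}

The theorem escapes Proposition \ref{prop:unif} because the subspaces $S_j$ do not depend on the sample. We prove it together with Theorem \ref{thm:emp}. A small generalization error keeps $V$ near these subspaces, and this in turn keeps the generalization error small. Solving the resulting inequality gives $n/N$, the order familiar from ridge regression, with no convexity.

\section{Examples}

Two constructions mark the limits of the theory. Both use two layers, $x\sim\mathcal N(0,I_n)$, the square loss, $\mu_2=\mu_V=\mu$, and no decay on the biases.

\subsection{The rate is optimal}

\begin{theorem}\label{thm:sharp}
For every odd $q\ge3$ there is $c_q>0$ with the following property. Let $0<\mu\le c_q$, and let $k$ be an integer with $\mu^{-2}\le k\le\mu^{-q}$. Then there are a dimension $n$, a label with $\E y^2\le1$, and a global minimizer of $\Lc$ among two-layer networks of all widths, such that
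\[
|U|=\|V\|_F=\frac12\qquad\text{and}\qquad d_k(V)\ge\frac{c_q}{\mu\sqrt k}.
\]
\end{theorem}

For this network Theorem \ref{thm:pop} gives $d_k(V)\le4/(\mu\sqrt k)$. The worst-case rank needed for accuracy $\eps$ is therefore of order $1/(\mu\eps)^2$, for $\eps$ between any fixed power of $\mu$ and a small constant. In particular, no absolute bound such as rank two holds for minimizers.

\subsection{Critical points can have high rank}

\begin{proposition}\label{prop:crit}
For $\mu\le1/100$ and every $n\ge2$, there are a label with $\E y^2\le1$ and a critical point of $\Lc$ with $|U|=\|V\|_F=\frac12$ and
\[
d_k(V)^2\ge\frac18\Big(1-\frac k{n-1}\Big)\quad\text{for all }k.
\]
This point is a global minimizer among two-layer networks with $b=0$.
\end{proposition}

Thus minimality cannot be weakened to a vanishing gradient, and the trainable bias cannot be removed.

\section{Discussion}

Low rank need not be inherited from a teacher or produced by small batches. A label of bounded variance can reward a network for using only a limited number of input directions. The other directions act as noise, and WD favors replacing that noise with a bias. Because the useful directions are determined by the distribution and not by the sample, the generalization error improves as well.

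The results have three main limitations. First, Theorems \ref{thm:emp} and \ref{thm:gen} concern approximate minimizers on a ball, for a bounded loss. We do not prove that multi-pass SGD finds such points efficiently; Theorem \ref{thm:sgd} uses fresh batches, added noise and a regular regression function. Second, the factor $\Lambda$ is a product over layers and may grow exponentially with depth. Third, the sharp rate requires white Gaussian noise and $\mu_V>\nu^2\mu_b$. We do not know the right rate under the concentration hypothesis of Proposition \ref{prop:conc}.

\begin{thebibliography}{99}\small
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem{bubeck} S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{chen} K. Chen, C. Yi and H. Yang. Towards better generalization: Weight decay induces low-rank bias for neural networks. arXiv:2410.02176, 2024.
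\bibitem{de} A. De, E. Mossel and J. Neeman. Robust testing of low-dimensional functions. arXiv:2004.11642, 2020.
\bibitem{diakonikolas} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. \emph{COLT}, 2021.
\bibitem{frieze} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{fot} M. Fukushima, Y. Oshima and M. Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter, 2011.
\bibitem{galanti} T. Galanti, Z. Siegel, A. Gupte and T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794, 2022.
\bibitem{golowich} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{jacot} A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}, 2023.
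\bibitem{kuzborskij} I. Kuzborskij and Y. Abbasi-Yadkori. Low-rank bias, weight decay, and model merging in neural networks. arXiv:2502.17340, 2025.
\bibitem{mousavi} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. arXiv:2209.14863, 2022.
\bibitem{raginsky} M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.
\bibitem{russo} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{tikhonov} S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.
\bibitem{timor} N. Timor, G. Vardi and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. \emph{ALT}, 2023.
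\bibitem{tsikouras} N. Tsikouras, Y. Pantis, I. Mitliagkas and C. Tzamos. A derandomization framework for structure discovery: Applications in neural networks and beyond. arXiv:2510.19382, 2025.
\bibitem{wu} L. Wu. A deviation inequality for non-reversible Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2000.
\bibitem{xu} A. Xu, C. Yaras, M. Asato, Q. Qu and L. Balzano. Emergent low-rank training dynamics in MLPs with smooth activations. arXiv:2602.06208, 2026.
\bibitem{zangrando} E. Zangrando, P. Deidda, S. Brugiapaglia, N. Guglielmi and F. Tudisco. Provable emergence of deep neural collapse and low-rank bias in $L^2$-regularized nonlinear networks. arXiv:2402.03991, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs for minimizers and generalization}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
\emph{Construction.} For a subspace $S$ with orthogonal projector $P_S$, put
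\[
\E_S=\E[\,\cdot\mid s,P_Sg],\qquad \mathcal E(S)=\|\E_Sy\|_{L^2}^2\in[0,1].
\]
The energy $\mathcal E$ increases with $S$. It is also continuous on each Grassmannian. Indeed, for a function $f$ of $(s,g)$ we have $\E_Sf=\E_{g'}f(s,P_Sg+(I-P_S)g')$. This is $L^2$-continuous in $P_S$ when $f$ is bounded and continuous. Such functions are dense and $\E_S$ is a contraction, so continuity extends to $f=\E[y\mid s,g]$.

Order an eigenbasis of $\E[ss^\top]$ by decreasing eigenvalue, and let $Z_j$ be the span of its first $\min(2^j,n)$ vectors. Put $S_{-1}=Z_{-1}=\{0\}$. By compactness, we may choose $S_j$ to maximize
\[
\mathcal E(S)-2^{-j}\dim S\qquad\text{over all }S\supset S_{j-1}+Z_j .
\]
Comparing $S_j$ with $S_{j-1}+Z_j$, and using $Z_{j-1}\subset S_{j-1}$, gives
\[
\dim S_j-\dim S_{j-1}\le\dim Z_j-\dim Z_{j-1}+2^j\big(\mathcal E(S_j)-\mathcal E(S_{j-1})\big).
\]
The energy increments are nonnegative and sum to at most one. Summation therefore gives $\dim S_j\le2^j+2^j$. Comparing $S_j$ with larger subspaces gives
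\begin{equation}\label{eq:incr}
\mathcal E(S')-\mathcal E(S_j)\le2^{-j}(\dim S'-\dim S_j)\qquad\text{for all }S'\supset S_j .
\end{equation}
Since $\tr\E[ss^\top]\le1$ and $S_j\supset Z_j$, we have $Q\,\E[ss^\top]\,Q\preceq2^{-j}Q$. This proves \eqref{eq:sig}.

\emph{Proof of \eqref{eq:reg}.} By mollification we may assume that $H$ is smooth. Put $f(s,g)=H(V(s+\nu g)+b)$. The singular value decomposition of $V$ restricted to $S_j^\perp$ gives an orthonormal basis $v_1,\dots,v_r$ of $S_j^\perp$ with $Vv_i=\omega_iu_i$ and $\omega_1\ge\dots\ge\omega_r\ge0$. The $u_i$ with $\omega_i>0$ are orthonormal, and we set the others to zero. Let
\[
S^i=S_j+\operatorname{span}(v_1,\dots,v_i),\qquad D_i=\E_{S^i}-\E_{S^{i-1}}.
\]
The $D_i$ are mutually orthogonal projections of $L^2$, and $f=\E_{S_j}f+\sum_iD_if$. Put $\alpha_i=\|D_iy\|_{L^2}$. By \eqref{eq:incr},
\begin{equation}\label{eq:partial}
\alpha_1^2+\dots+\alpha_i^2\le2^{-j}\,i\qquad(1\le i\le r).
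\end{equation}

Let $\E^{(i)}$ integrate out the single coordinate $g\cdot v_i$. Then $D_if=\E_{S^i}(f-\E^{(i)}f)$. The one-dimensional Gaussian Poincar\'e inequality and $\nu\le1$ give
\[
\|D_if\|_{L^2}\le\|v_i\cdot\nabla_gf\|_{L^2}\le\omega_i\gamma_i,\qquad \gamma_i:=\|u_i\cdot\nabla H(Vx+b)\|_{L^2}.
\]
By Bessel's inequality, $\sum_i\gamma_i^2\le\Lip(H)^2$.

The operator $T_tf=\E_{g'}f(s,g_t)$ is an Ornstein--Uhlenbeck operator in the coordinates $g\cdot v_i$. On functions of $(s,g)$, both $T_t$ and the $D_i$ are diagonal in the Hermite expansion in these coordinates. The eigenvalues of $T_t$ lie in $[0,1]$, and $T_t$ fixes $\E_{S_j}f$. The left side of \eqref{eq:reg} therefore equals
\[
\Big|\sum_i\big\langle D_iy,(I-T_t)D_if\big\rangle\Big|\le\sum_i\alpha_i\omega_i\gamma_i\le\Lip(H)\Big(\sum_i\alpha_i^2\omega_i^2\Big)^{1/2}.
\]
Finally, put $\omega_{r+1}=0$. Summation by parts and \eqref{eq:partial} give
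\[
\sum_i\alpha_i^2\omega_i^2=\sum_i(\omega_i^2-\omega_{i+1}^2)(\alpha_1^2+\dots+\alpha_i^2)\le2^{-j}\sum_ii\,(\omega_i^2-\omega_{i+1}^2)=2^{-j}\|VQ\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:move}]
Write $\tau=\|VQ\|_F$. We have $\|V'\|_F^2=\|V\|_F^2-t\tau^2$ and $\E|b'|^2=|b|^2+\nu^2t\tau^2$. So the expected penalty falls by $\mu t\tau^2/2$.

With $\tilde x=s+\nu g_t$,
\[
V'x+b'=V\tilde x+b-(1-\sqrt{1-t})\,VQs .
\]
Either $s=0$, or $\ell$ is $1$-Lipschitz and \eqref{eq:sig} applies. In both cases
\[
\E_{g'}F(\theta')\le\E\,\ell(\phi_\theta(\tilde x),y)+2^{-j/2}\Lip(G)\,\tau .
\]
The vectors $\tilde x$ and $x$ have the same law. The terms $a$ and $a_0$ of the loss therefore cancel, and
\[
\E\,\ell(\phi_\theta(\tilde x),y)-F(\theta)=\E\big[y\,\big(h(\phi_\theta(x))-h(\phi_\theta(\tilde x))\big)\big].
\]
By \eqref{eq:reg} with $H=h\circ G$, this is at most $2^{-j/2}\Lip(G)\,\tau$.
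\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
Choose $j$ with $2^{j+1}\le k<2^{j+2}$. Then $S_j$ lies in the span of $\{e_i:i\le k\}$, so $\|VQ_k\|_F\le\|VQ\|_F$. By minimality, $\E_{g'}\Lc(\theta')\ge\Lc(\theta)$. Lemma \ref{lem:move} with $t=1$ now gives $\|VQ\|_F\le4\cdot2^{-j/2}\Lip(G)/\mu$, and $2^{-j/2}\le2/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
The hypothesis implies $\E[xx^\top]\preceq I$. Let $\omega_1\ge\omega_2\ge\cdots$ be the singular values of $V$; we may assume that $\omega_k>0$. For $K\le k$, let $V_K$ be the rank-$K$ truncation of $V$, and put
\[
R=V-V_K,\qquad A_K=\omega_K\sum_{i\le K}\omega_i\ge K\omega_K^2 .
\]
Let $x'$ be an independent copy of $x$. Replacing $(V,b)$ with $(V_K,b+Rx')$ lowers the expected penalty by at least $\frac12(\mu_V-\mu_b)d_k(V)^2$. By minimality,
\begin{equation}\label{eq:conc}
\tfrac12(\mu_V-\mu_b)\,d_k(V)^2\le\E\big|G(V_Kx+b+Rx)-G(V_Kx+b+Rx')\big| .
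\end{equation}

Let $z=V_Kx+b+\omega_K\xi$, where $\xi$ is an independent standard Gaussian vector in the range of $V_K$. Replacing $V_Kx+b$ with $z$ changes the right side of \eqref{eq:conc} by at most $2\Lip(G)\sqrt{A_K}$. Since Gaussians maximize entropy for a given covariance, the mutual information satisfies
\[
I(z;x)\le\frac12\sum_{i\le K}\ln\Big(1+\frac{\omega_i^2}{\omega_K^2}\Big)\le\frac{A_K}{2\omega_K^2}.
\]
Put $H(z,x)=G(z+Rx)-\E_{x'}G(z+Rx')$. For fixed $z$, this function of $x$ is centered and $\Lip(G)\,\omega_K$-Lipschitz. As in \cite{russo}, the Donsker--Varadhan inequality gives, for $r>0$,
\[
r\,\E|H(z,x)|\le I(z;x)+\ln2+\tfrac12r^2\Lip(G)^2\omega_K^2 .
\]
Optimizing over $r$ yields $\E|H(z,x)|\le C\Lip(G)\sqrt{A_K}$. The same bound holds for $H(z,x')$. Hence
\[
(\mu_V-\mu_b)^2d_k(V)^4\le C\Lip(G)^2A_K\qquad\text{for all }K\le k.
\]
Divide by $K$ and sum over $K\le k$. The Cauchy--Schwarz and Hardy inequalities give $\sum_KA_K/K\le2\|V\|_F^2$, while $\sum_{K\le k}1/K\ge\ln(k+1)$.
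\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hidden}]
Let $z$ be the input of layer $l$, and let $\hat\E$ denote the empirical mean. Then $\hat\E|z|^2\le(M_1\cdots M_{l-1})^2\|\Sigma\|_2$. Let $Q$ project onto the orthogonal complement of $k$ leading eigenvectors of $\hat\E[zz^\top]$, and put $\tau=\|W_lQ\|_F\ge d_k(W_l)$. Then $\hat\E|W_lQz|\le\tau(\hat\E|z|^2/k)^{1/2}$.

The layers after $l$ are $M_{l+1}\cdots M_L$-Lipschitz. So replacing $W_l$ with $W_l(I-tQ)$ raises $\hat F$ by at most $t\tau\Lambda^2(\|\Sigma\|_2/k)^{1/2}$. It lowers the penalty by $\mu_l(t-t^2/2)\tau^2$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Add a constant neuron to each hidden layer. Then $\phi_\theta$ becomes a bias-free network with input $z=(A^{-1}x,1)$ and first matrix $\left(\begin{smallmatrix}VA&b\\0&1\end{smallmatrix}\right)$. The product of its Frobenius norms is at most $\Lambda w(\theta)$. By homogeneity, this product can be moved into a single layer. Also $\E|z|^2\le2+\tr A^{-2}$.

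For an integer $r\ge1$, let $Y_r$ be the supremum of $|F-\hat F|$ over the networks in question with $w\le r$. Symmetrization, the contraction inequality and Theorem \ref{thm:grs} give
\[
\E Y_r\le C\Lambda r\sqrt{L(1+\tr A^{-2})/N}.
\]
The classes increase with the widths, so this holds for all widths at once. By McDiarmid's inequality, with probability at least $1-\delta/(2r^2)$,
\[
Y_r-\E Y_r\le\sqrt{\frac{\ln(2r^2/\delta)}{2N}}\le\frac r{\sqrt N}+\sqrt{\frac{\ln(1/\delta)}N}.
\]
Take a union bound over $r$, and use $r=\lceil w(\theta)\rceil\le2w(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unif}]
Let $x\sim\mathcal N(0,I_n)$, let $y$ be an independent uniform sign, and let $\ell=(1-y\operatorname{clip}(u))/2$. Then $F=\frac12$ for every network. The vectors $z_i=y_ix_i$ are independent standard Gaussians. Let $\bar z$ be their mean and $v=\bar z/|\bar z|$.

The network $\sigma(v\cdot x)-\sigma(-v\cdot x)$ lies in $\Theta_2$, has rank one, and satisfies $F-\hat F=\frac1{2N}\sum_i\operatorname{clip}(v\cdot z_i)$. Given $\bar z$, each $v\cdot z_i$ has law $\mathcal N(|\bar z|,1-1/N)$. The expected gap is therefore at least $c\,\E\min(1,|\bar z|)$, which is of order $\sqrt{n/N}$.
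\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:emp} and \ref{thm:gen}]
\emph{Step 1: choice of $A$.} Put $\kappa=\ln(en)$, and choose $J\ge0$ with $2^J\le n/\kappa<2^{J+1}$. Let $P_j$ project onto $S_j$, with $P_{-1}=0$, and set
\[
A=\sum_{j=0}^J2^{j/2}(P_j-P_{j-1})+2^{(J+1)/2}(I-P_J).
\]
This matrix is deterministic, satisfies $A\succeq I$, and commutes with every $P_j$. Since $\dim S_j\le2^{j+1}$,
\[
\tr A^{-2}\le2(J+1)+n2^{-J-1}\le C\kappa .
\]
We work on the event of Lemma \ref{lem:dev}. Fix a $(\rho,\eps)$-minimizer $\theta\in\Theta_\Lambda$, and write $D=D(\theta)$ and $\tau_j=\|V(I-P_j)\|_F$. Note that $\Lip(G)\le\Lambda$ and $\tau_j\le\Lambda$.

\emph{Step 2: the error controls the tails.} Fix $j\ge0$, put $t=\lambda/\mu\in(0,1]$, and let $\theta'$ be as in Lemma \ref{lem:move}. Since $A$ commutes with $Q=I-P_j$,
\[
\E_{g'}w(\theta')^2=w(\theta)^2-t\|VQA\|_F^2+\nu^2t\tau_j^2\le w(\theta)^2 .
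\]
Thus $\E_{g'}D(\theta')\le D$. Lemmas \ref{lem:move} and \ref{lem:dev} give
\begin{equation}\label{eq:up}
\E_{g'}\hat\Lc(\theta')\le\hat\Lc(\theta)-\frac\lambda2\tau_j^2+2\cdot2^{-j/2}\Lambda\tau_j+2D .
\end{equation}

We claim that
\begin{equation}\label{eq:low}
\E_{g'}\hat\Lc(\theta')\ge\hat\Lc(\theta)-\eps-\frac\lambda4\tau_j^2 .
\end{equation}
This is clear if $\rho=\infty$. Otherwise, let $\zeta=b'-b$, and let $\tilde\zeta$ be its projection onto the ball of radius $\rho$. We have $\|V'-V\|_F\le t\Lambda\le\rho$. So $\hat\Lc$ at $(V',b+\tilde\zeta)$ is at least $\hat\Lc(\theta)-\eps$.

Now pass from $\tilde\zeta$ to $\zeta$. The expected penalty does not decrease, because both vectors are centered and $|\zeta|\ge|\tilde\zeta|$. The loss $\hat F$ decreases by at most $\Lambda(|\zeta|-\rho)_+$. Since $\zeta$ is Gaussian, $\E|\zeta|^4\le3t^2\tau_j^4$. Using $(r-\rho)_+\le r^4/(9\rho^3)$ and $t\le\mu\rho^3/(2\Lambda^3)$, we obtain
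\[
\Lambda\,\E(|\zeta|-\rho)_+\le\frac{\Lambda^3t^2\tau_j^2}{3\rho^3}\le\frac\lambda6\tau_j^2 .
\]
This proves \eqref{eq:low}.

Combine \eqref{eq:up} and \eqref{eq:low} with $2\cdot2^{-j/2}\Lambda\tau_j\le\lambda\tau_j^2/8+8\Lambda^22^{-j}/\lambda$. The result is
\begin{equation}\label{eq:tails}
\tau_j^2\le\frac{64\Lambda^2}{\lambda^22^j}+\frac{16(D+\eps)}\lambda\qquad\text{for all }j\ge0 .
\end{equation}

\emph{Step 3: the tails control the error.} By the definition of $A$, by \eqref{eq:tails}, and because $\lambda\le1$,
\[
w(\theta)^2\le\Lambda^2+\sum_{j=0}^J2^{j+1}\tau_j^2\le\frac{C\kappa\Lambda^2}{\lambda^2}+\frac{Cn(D+\eps)}{\kappa\lambda}.
\]
Substitute this into $D\le C\Lambda w(\theta)\sqrt{L\kappa/N}+\sqrt{\ln(1/\delta)/N}$ to get
\[
D\le\frac{C\sqrt L\,\Lambda^2\kappa}{\lambda\sqrt N}+C\sqrt{\frac{L\Lambda^2n}{\lambda N}\,(D+\eps)}+\sqrt{\frac{\ln(1/\delta)}N}.
\]
The middle term is at most $(D+\eps)/2+CL\Lambda^2n/(\lambda N)$. Hence $D\le C\Delta$, which is Theorem \ref{thm:gen}. Inserting this bound into \eqref{eq:tails}, with $2^{j+1}\le k<2^{j+2}$, gives Theorem \ref{thm:emp}.
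\end{proof}

\subsection{Proof for the training dynamics}

We use the following standard facts. Let $\Lc$ be locally Lipschitz, let $\pi\propto e^{-\beta\Lc}$ be a probability measure, and suppose that the diffusion
\begin{equation}\label{eq:sde}
dX_t=-\nabla\Lc(X_t)\,dt+\sqrt{2/\beta}\,d\mathsf B_t
\end{equation}
does not explode. It is then reversible for $\pi$, and its Dirichlet form is the closure of $\beta^{-1}\int|\nabla f|^2d\pi$ on $C_c^\infty$ \cite{fot}. Suppose that $\Phi\in L^1(\pi)$ is continuous and bounded above, and that
\begin{equation}\label{eq:hardy}
\int\Phi f^2\,d\pi\le\frac1\beta\int|\nabla f|^2\,d\pi\qquad\text{for all }f\in C_c^\infty .
\end{equation}
Then the Feynman--Kac semigroup with potential $\Phi$ is a contraction on $L^2(\pi)$ \cite{wu}, so $\E_\pi\exp\int_0^T\Phi(X_t)\,dt\le1$. For any initial law $\pi_0$, the Donsker--Varadhan inequality then gives
\begin{equation}\label{eq:FK}
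\E\int_0^T\Phi(X_t)\,dt\le\mathrm{KL}(\pi_0\,\|\,\pi).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
In this proof, constants may depend on $L$, $\Gamma$, $\mu$ and the decay coefficients. Let $\mu_0$ be the smallest decay coefficient, and write $[\theta]=1+|\theta|$. We take $\nabla\Lc$ to be the expected backpropagation gradient, which is the gradient of $\Lc$ almost everywhere.

Both losses have the form $a(u)-yh(u)+a_0(y)$ with $|h'|\le1$. They satisfy
\[
|\partial_u\ell|\le1+|u|,\qquad|\partial_u^2\ell|\le1,\qquad u\,\partial_u\ell\ge-1 .
\]
Since $\E|Vx|^2\le2\|V\|_F^2$, the output of layer $l$ has $L^2$ norm at most $C[\theta]^l$. Let $X_t$ solve \eqref{eq:sde} with $X_0=\theta_0$, and let $\bar\E$ denote the expectation with $t$ uniform on $[0,T]$. Steps 1--4 prove the bound for $X_t$, and Step 5 transfers it to SGD.

\emph{Step 1: moments.} Put $Y=\sum_l(\|W_l\|_F^2+l|b_l|^2)$. For $r>0$, the scaling $(W_l,b_l)\mapsto(rW_l,r^lb_l)$ preserves activation patterns and multiplies $\phi_\theta$ by $r^L$. Hence
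\[
\langle\nabla Y,\nabla F\rangle=2L\,\E[\phi_\theta\,\partial_u\ell]\ge-2L .
\]
As $\beta\ge p$, the generator $\mathcal A$ of \eqref{eq:sde} satisfies $\mathcal AY\le4L-2\mu_0Y$. In particular there is no explosion. Since $|\nabla Y|^2\le4LY$, we also have $\mathcal AY^q\le C_q-\mu_0Y^q$ for every integer $q\ge1$. Thus
\[
\E Y(X_t)^q\le C_q\big(1+e^{-\mu_0t}[\theta_{\rm init}]^{2q}\big).
\]
The assumption on $T$ now gives $\bar\E[X_t]^{4L}\le C$.

\emph{Step 2: Stein's identity.} Put $\tau=\|VQ\|_F$ and $R=QV^\top$. Suppose first that $a\circ G$ and $h\circ G$ are smooth. Let $\mathsf d=\nabla(a\circ G)-\bar y\,\nabla(h\circ G)$, evaluated at $Vx+b$. Then $\nabla_bF=\E\,\mathsf d$ and $\nabla_VF=\E[\mathsf d\,x^\top]$. Gaussian integration by parts in $g$ gives
\[
\langle VQ,\nabla_VF\rangle=\nu^2\dv_b(R^\top R\,\nabla_bF)+\E[\mathsf d\cdot VQs]-\nu\,\E[\nabla(h\circ G)\cdot VQ\nabla_g\bar y].
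\]
Since $QMQ\preceq(1+\Gamma)Q/k$, the last two terms together are at most $\mathsf e:=C[\theta]^{2L}\tau/\sqrt k$ in absolute value. For the penalty, $\langle VQ,\nabla_V\Omega\rangle-\nu^2\dv_b(R^\top R\,\nabla_b\Omega)=\mu\tau^2$. Integrating against a compactly supported Lipschitz function $\psi\ge0$, we obtain
\begin{equation}\label{eq:weak}
\int\psi\,(\mu\tau^2-\mathsf e)\,d\theta\le\int\psi\,\langle VQ,\nabla_V\Lc\rangle\,d\theta+\nu^2\int\langle R\nabla_b\psi,R\nabla_b\Lc\rangle\,d\theta .
\end{equation}
For ReLU networks, apply this argument to compactly supported mollifications of $a\circ G$ and $h\circ G$. This amounts to mollifying $F$ in $b$. The bound $\mathsf e$ is uniform, and the gradients converge in $L^1_{\rm loc}$. So \eqref{eq:weak} holds for $\Lc$ itself.

\emph{Step 3: the first layer.} Let $\chi=1/(1+\tau^2)$, which depends only on $V$. In \eqref{eq:weak}, take $\psi$ to be $\chi f^2$ times the density of $\pi$, with $f\in C_c^\infty$. Since $\chi\|R\|_2^2\le1$, the second term on the right is
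\[
\nu^2\int\chi\Big(2f\langle R\nabla_bf,R\nabla_b\Lc\rangle-\beta f^2|R\nabla_b\Lc|^2\Big)d\pi\le\frac1\beta\int|\nabla_bf|^2d\pi .
\]
We have $\dv_V(\chi VQ)\le p$ and $\chi\tau\le1$. After an integration by parts, the first term is therefore
\[
\frac1\beta\int\dv_V(\chi f^2\,VQ)\,d\pi\le\frac1\beta\int\big((p+1)f^2+|\nabla_Vf|^2\big)\,d\pi .
\]
Moreover $\mathsf e\le\mu\tau^2/2+C[\theta]^{4L}/k$. Hence \eqref{eq:hardy} holds with
\[
\Phi=\frac\mu2\,\frac{\tau^2}{1+\tau^2}-\frac{C[\theta]^{4L}}k-\frac{p+1}\beta .
\]
The initial law is $\pi_0=\mathcal N(\theta_{\rm init},I/\beta)$, and $\mu_0|\theta|^2/2\le\Lc\le C[\theta]^{2L}$. So
\[
\mathrm{KL}(\pi_0\,\|\,\pi)\le\beta\,\E\Lc(X_0)+\frac p2\ln\frac1{\mu_0}\le C\beta[\theta_{\rm init}]^{2L}\le\frac{CT}k .
\]
By \eqref{eq:FK}, Step 1 and $\beta\ge pk$, we conclude that $\bar\E\min(1,\tau^2)\le C/k$.

\emph{Step 4: the other layers.} As in \cite{galanti}, we unroll the decay. For $l\ge2$,
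\[
W_l(t)=e^{-\mu_lt}W_l(0)-\int_0^te^{-\mu_l(t-r)}\nabla_{W_l}F(X_r)\,dr+\sqrt{2/\beta}\int_0^te^{-\mu_l(t-r)}d\mathsf B_r^{(l)} .
\]
Under $\bar\E$, the first and last terms have mean squared norm at most $C/k$. The gradient $\nabla_{W_l}F$ is an average of rank-one matrices, and its nuclear norm is at most $C[\theta]^{2L}$. By Cauchy--Schwarz and Step 1, the middle term thus has mean squared nuclear norm at most $C$. Since $d_k(W)^2\le\|W\|_*^2/k$ for every matrix $W$, we get $\bar\E\,d_k(W_l)^2\le C/k$.

\emph{Step 5: discretization.} We compare path laws by Girsanov's theorem, as in \cite{raginsky}, allowing for the discontinuity of the gradient. Write $\mathsf P$ for any quantity bounded by $CT^C$. This includes $n,p,k,\beta$, and all fixed moments of $|x|$, $|X_t|$ and $|\nabla\Lc(X_t)|$. Put $t'=\eta\lfloor t/\eta\rfloor$. For fixed $q$ we have $\E|X_t-X_{t'}|^q\le\mathsf P\eta^{q/2}$.

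Draw $(x,y)$ independently of $X$, and let $r=\eta^{1/4}$. Each pre-activation is its own bias plus a function of $x$ and the other parameters. For $t\ge r$, Girsanov's theorem and Pinsker's inequality show that the law of $X_t$ is within total variation $\mathsf P\sqrt r$ of the law of $X_{t-r}+\sqrt{2r/\beta}\,\xi$, with $\xi$ an independent standard Gaussian. Consequently, the probability that some pre-activation at $X_t$ lies in $[-r,r]$ is at most $\mathsf P\sqrt r$.

Let $\Xi=C(1+|X_t|+|X_{t'}|+|x|)^C$. Each pre-activation differs between $X_t$ and $X_{t'}$ by at most $\Xi|X_t-X_{t'}|$. This exceeds $r$ with probability at most $\mathsf P\sqrt\eta/r$. So the two activation patterns differ with probability at most $\mathsf P\eta^{1/8}$. The two per-sample gradients differ by at most $\Xi|X_t-X_{t'}|$ when the patterns agree, and by at most $2\Xi$ always. Times $t<r$ contribute at most $\mathsf Pr$ to the next integral, so Jensen and Cauchy--Schwarz give
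\[
\frac\beta4\int_0^T\E|\nabla\Lc(X_t)-\nabla\Lc(X_{t'})|^2dt\le\mathsf P\eta^{1/16}.
\]
By Girsanov's theorem, the left side bounds the relative entropy of $(X_{i\eta})_{i\le T/\eta}$ with respect to the chain \eqref{eq:sgd} run with the exact gradient $\nabla\Lc$. These two laws are thus within total variation $\mathsf P\eta^{1/32}$.

It remains to restore the mini-batches. Since $\mathcal AY\le4L$, the maximal inequality gives a ball of radius $\mathsf P$ that $X$ leaves before time $T$ with probability at most $1/k$. Stop both discrete chains when they leave this ball. Inside it, after an affine change of variables, their transition laws are those of $\xi$ and $\xi+\zeta$, where
\[
\zeta=\sqrt{\eta\beta/2}\,(\nabla\Lc-\nabla\hat\Lc_i),\qquad\E\zeta=0,\qquad\E|\zeta|^4\le\mathsf P\eta^2
\]
for every batch size. Let $\zeta_1,\zeta_2$ be independent copies of $\zeta\mathbf 1_{|\zeta|\le1}$. The truncation changes $\zeta$ with probability at most $\E|\zeta|^4$, and $|\E\zeta_1|\le\E|\zeta|^2$. The chi-square divergence of $\xi+\zeta_1$ from $\xi$ is
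\[
\E e^{\zeta_1\cdot\zeta_2}-1\le|\E\zeta_1|^2+\E(\zeta_1\cdot\zeta_2)^2\le2\,\E|\zeta|^4 .
\]
Sum the truncation probabilities and the relative entropies over the $T/\eta$ steps. This shows that the stopped chains are within total variation $\mathsf P\sqrt\eta$.

Altogether, $(\theta_i)$ and $(X_{i\eta})$ are within total variation $C/k+\mathsf P\eta^{1/32}$. The function in the theorem is bounded by one and $2$-Lipschitz. So replacing $X_t$ with $X_{t'}$ in Steps 3 and 4 costs at most $\mathsf P\sqrt\eta$. The assumption on $\eta$ makes all these errors at most $C/k$.
\end{proof}

\subsection{Proofs for the examples}

Let $\varphi$ be the standard normal density. Let $\mathsf H$ be a product of monic Hermite polynomials in the coordinates of $x$, of total degree $i\ge2$ and with leading monomial $\mathsf h$. For a unit vector $u$ and $b\in\R$, Gaussian integration by parts gives
\begin{equation}\label{eq:herm}
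\E[\mathsf H(x)\,\sigma(u\cdot x+b)]=\mathsf h(u)\,\varphi^{(i-2)}(b).
\end{equation}

Both examples use the usual dual certificate for two-layer networks; see \cite{bach}. Suppose that a function $r(x)$ and unit vectors $u_1,\dots,u_m$ satisfy
\begin{equation}\label{eq:cert}
\E r=0,\qquad|\E[r\,\sigma(u\cdot x+b)]|\le\mu\ \text{ for all }|u|=1,\ b\in\R,\qquad\E[r\,\sigma(u_j\cdot x)]=\mu .
\end{equation}
Let $\theta$ have rows $u_j/(2\sqrt m)$, output weights $1/(2\sqrt m)$ and zero biases, and put $y=\phi_\theta+r$. Then $|U|=\|V\|_F=\frac12$ and $\|y\|_{L^2}\le\frac14+\|r\|_{L^2}$. Any two-layer network $\tilde\theta$, with rows $\tilde v_j$, satisfies
\[
\E[r\phi_{\tilde\theta}]\le\mu\sum_j|\tilde U_j||\tilde v_j|\le\Omega(\tilde\theta),
\]
with equality at $\theta$. Therefore
\[
\Lc(\tilde\theta)\ge\tfrac12\E r^2-\E[r(\phi_{\tilde\theta}-\phi_\theta)]+\Omega(\tilde\theta)\ge\tfrac12\E r^2+\Omega(\theta)=\Lc(\theta),
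\]
and $\theta$ is a global minimizer. If \eqref{eq:cert} is known only for $b=0$, the same argument gives minimality among networks with zero hidden biases.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Constants here may depend on $q$. Let $d$ be the least integer with $K:=\binom dq\ge2k$. Then
\[
K\le2(q+1)k,\qquad d\le qK^{1/q}\le C/\mu,\qquad \kappa:=\sqrt{K/d^q}\ge q^{-q/2}.
\]
Take $n=d+K$. Write $x=(x',x'')\in\R^d\times\R^K$, with $x''$ indexed by the $q$-subsets $I$ of $\{1,\dots,d\}$. For $z\in\R^d$, put $z^I=\prod_{i\in I}z_i$. For a small constant $c_0>0$, let $\zeta=c_0/(\mu\sqrt K)\le c_0$, and let $\alpha$ maximize
\[
\Psi(t)=1-t^2+\zeta\,t\,(1-t^2)^{q/2}\qquad\text{on }[0,1].
\]
If $c_0$ is small, then $1+\zeta\alpha\ge\Psi(\alpha)\ge\Psi(\zeta/4)\ge1+\zeta^2/16$. So $\alpha\ge\zeta/16$. Define
\[
r=\frac\mu{\Psi(\alpha)}\left[\frac{|x'|^2-d}{\varphi(0)}+\frac{\zeta}{\kappa\,\varphi^{(q-1)}(0)}\sum_Ix''_I\,(x')^I\right].
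\]
Then $\E r=0$, and $\E r^2\le C(\mu^2d+c_0^2)\le\frac14$ when $\mu$ and $c_0$ are small. For a unit vector $u=(u',u'')$, identity \eqref{eq:herm} gives
\[
\E[r\,\sigma(u\cdot x+b)]=\frac\mu{\Psi(\alpha)}\left[|u'|^2\frac{\varphi(b)}{\varphi(0)}+\frac\zeta\kappa\,\frac{\varphi^{(q-1)}(b)}{\varphi^{(q-1)}(0)}\sum_Iu''_I\,(u')^I\right].
\]
Since $q-1$ is even, the Fourier transform of $\varphi^{(q-1)}$ has constant sign. Both ratios therefore have absolute value at most one. The Cauchy--Schwarz and Maclaurin inequalities give $|\sum_Iu''_I(u')^I|\le\kappa|u''||u'|^q$. So the correlation is at most $\mu\Psi(|u''|)/\Psi(\alpha)\le\mu$ in absolute value. It equals $\mu$ at $b=0$ for the $m=2^d$ unit vectors
\[
u_\epsilon=\left(\sqrt{\frac{1-\alpha^2}d}\;\epsilon,\ \frac\alpha{\sqrt K}\,(\epsilon^I)_I\right),\qquad\epsilon\in\{\pm1\}^d .
\]
Thus \eqref{eq:cert} holds, and these neurons form a global minimizer. The last $K$ columns of its matrix $V$ are orthogonal, each with squared norm $\alpha^2/(4K)$. Hence
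\[
d_k(V)^2\ge(K-k)\frac{\alpha^2}{4K}\ge\frac{\alpha^2}8\ge\frac{c}{\mu^2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
Take
\[
r=\frac{4\mu}{\varphi(0)}\big[(x_1^2-1)+(x_1^4-6x_1^2+3)\big],
\]
so that $\E r=0$ and $\|r\|_{L^2}\le52\mu$. For a unit vector $u$ with first coordinate $t$, identity \eqref{eq:herm} gives
\[
\E[r\,\sigma(u\cdot x)]=4\mu\,t^2(1-t^2)\in[0,\mu].
\]
The value $\mu$ is attained by the $m=n-1$ unit vectors $u_j$ defined by $u_j\cdot x=(x_1+x_{j+1})/\sqrt2$. So \eqref{eq:cert} holds for $b=0$, and these neurons form a global minimizer among networks with $b=0$.

All rows of $V$ are nonzero, so $\Lc$ is differentiable at this point. Its derivative in the $j$-th hidden bias is $-U_j\,\E[r\,\mathbf 1_{u_j\cdot x>0}]$, which vanishes because $r$ is even and centered. The point is therefore critical. The last $m$ columns of $V$ are orthogonal, each with squared norm $1/(8m)$. This gives the bound on $d_k(V)$.
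\end{proof}

\end{document}
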